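\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Capa}{\operatorname{Cap}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{\textbf{The exact information processing capacity of random state-affine reservoir computers with stochastic inputs and linear readouts}}
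\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity problem is solved for non-homogeneous state-affine reservoir computers with Gaussian coefficients and independent inputs. For every square-integrable target filter, the error of the best linear readout of $N$ neurons is shown to agree, with overwhelming probability and up to a factor $1+O(N^{-c})$, with a deterministic quantity given by equations of Fermi--Dirac type. This determines how the information processing capacity is distributed over all degrees and all delays, with or without readout noise. As consequences, the trade-off between memory and nonlinearity is identified with the Kraft equality of coding theory, the filters that are approximated at a given rate are characterized, and random state-affine systems are shown to be optimal for those filters, up to a constant factor, among all reservoirs of the same size.
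\end{abstract}

\section{Introduction}

A {\bfi reservoir computer} feeds an input sequence $(z_t)_{t\in\mathbb Z}$ to a state equation with $N$ variables, called {\bfi neurons}, and produces its output by applying a {\bfi readout} to the state. In a {\bfi non-homogeneous state-affine system (SAS)} these two steps take the form
\begin{align}
\mathbf x_t&=p(z_t)\mathbf x_{t-1}+q(z_t),\label{sas}\\
y_t&=W_0+\mathbf W^\top\mathbf x_t,
\end{align}
where $\mathbf x_t\in\R^N$ and $p$, $q$ are polynomials with matrix and vector coefficients. In applications the state equation is drawn at random and only the readout is fitted.

Grigoryeva and Ortega \cite{GO} single out two questions about this scheme. The {\bfi universality problem} asks whether every reasonable filter can be approximated. The {\bfi capacity problem} asks what error will be made in a given task. They settled the first question for SAS and fading memory filters, and Gonon and Ortega \cite{GonO} obtained $L^p$ versions. Those results choose the reservoir after the target and do not quantify the error. Upper bounds for the error of specially constructed random reservoirs were later proved in \cite{CGGOT,GGO}.

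The standard language for the second question is due to Dambre et al.\ \cite{Dambre}. The reservoir is driven by independent inputs, and one records how well the readout reproduces each product of orthogonal polynomials in the past inputs. These {\bfi information processing capacities} add up to at most $N$. Simulations show a trade-off between memory and nonlinearity in the way this total is shared, and weighted sums of the capacities are used to predict the error in specific tasks \cite{Hulser}.

Much less has been proved about the shares themselves. The memory of \emph{linear} reservoirs has been analyzed in detail \cite{Jaeger,White,Couillet}. For nonlinear ones there are bounds \cite{GGOmem}, formulas for approximating models \cite{GHLO}, and statistical physics computations of the linear memory when $O(1)$ or $O(\sqrt N)$ neurons are read \cite{Schuecker,Takasu}. The recent preprint \cite{Quantum} writes the capacities of a \emph{given} SAS in closed form, in terms of its coefficients and the solution of a generalized Lyapunov equation. We know of no earlier theorem that evaluates the capacities of a large, fully connected, random nonlinear reservoir.

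This paper provides such a theorem, and it covers every square-integrable task. It is organized as follows:
\begin{itemize}
\item Section \ref{sec2} introduces Gaussian state-affine systems, their errors, and their capacities.
\item Section \ref{sec3} contains the main result, Theorem \ref{main}. The error in any task is a weighted sum of the squared coefficients of the target, up to a relative error $N^{-c}$. The weights solve an explicit system of deterministic equations.
\item Section \ref{sec4} derives an exact form of the trade-off between memory and nonlinearity, as well as direct, inverse, and optimality theorems for the approximation rates.
\end{itemize}

The proofs are in the appendices. Known results on random features \cite{Louart,KY,CM} do not apply directly, because the neurons are not independent: the relevant part of the state is a polynomial of degree of order $\log N$ in the same few random matrices. Our main step shows that these matrices can be replaced by independent copies at each delay without changing any error to leading order. For a fixed power of one matrix, a statement of this kind about singular values is known from free probability \cite{HL}, and regression on products of independent Gaussian matrices is studied in \cite{ZP}. We borrow sequential Gaussian conditioning from \cite{Bolthausen}, and linearization and the comparison with semicircular elements from \cite{HT}.

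\section{Notation, definitions, and preliminary results}\label{sec2}

\paragraph{Inputs and words.}
The inputs $z_t$, $t\in\mathbb Z$, are independent with a common law $\mu$, and ${\rm E}$ denotes expectation over them. We fix $d\ge1$ and orthonormal functions $\varphi_0=1,\varphi_1,\dots,\varphi_d$ in $L^2(\mu)$. The main example is given by the orthonormal polynomials of $\mu$, but trigonometric functions and unbounded or multidimensional inputs are also allowed.

A {\bfi word} $u$ is a finite, possibly empty, string of letters in $\{0,\dots,d\}$, and $|u|$ is its length. Let $\cW$ be the set of nonempty words whose last letter is not $0$. The {\bfi monomials}
\[
\Phi_w(\mathbf z):=\varphi_{k_0}(z_0)\varphi_{k_1}(z_{-1})\cdots\varphi_{k_j}(z_{-j}),\qquad w=k_0k_1\cdots k_j\in\cW,
\]
are centered and orthonormal. A {\bfi target} is a square-integrable functional $H$ of $(z_t)_{t\le0}$, which we identify with the associated causal and time-invariant filter. We write
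\[
H={\rm E}[H]+\sum_{w\in\cW}h_w\Phi_w+H^\perp,\qquad h_w:={\rm E}[H\Phi_w].
\]

\paragraph{Gaussian state-affine systems.}
A matrix or vector with $N$ rows is called {\bfi Gaussian} when its entries are independent with law $\mathcal N(0,1/N)$.

\begin{definition}
Let $\lambda_0,\dots,\lambda_d>0$ satisfy $\sum_k\lambda_k<1$. The {\bfi Gaussian SAS} with these weights is the system \eqref{sas} with
\[
p(z)=\sum_{k=0}^d\sqrt{\lambda_k}\,\varphi_k(z)A_k,\qquad q(z)=\sum_{k=1}^d\sqrt{\lambda_k}\,\varphi_k(z)\mathbf b_k,
\]
where the $N\times N$ matrices $A_k$ and the vectors $\mathbf b_k$ are Gaussian, independent of each other and of the inputs.
\end{definition}

Let $\gamma\in(0,1)$ be the unique solution of $\sum_k\lambda_k^\gamma=1$, and set
\[
\pi_k:=\lambda_k^\gamma,\qquad \nu:=N^{-1/\gamma}.
\]
For a word $u$, the symbols $\lambda_u$, $\pi_u$, and $A_u$ denote the products along its letters, from left to right. For $w=uk\in\cW$ we put $\mathbf v_w:=A_u\mathbf b_k$.

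\paragraph{Constants and probabilities.}
The letters $c,C$ denote positive constants that depend only on $\lambda_0,\dots,\lambda_d$ and may change from line to line. The same holds for the constants implicit in $O(\cdot)$ and $\asymp$. Probabilities refer to the draw of the coefficients. An event holds {\bfi with overwhelming probability (w.o.p.)} if its probability is at least $1-\exp(-N^c)$ for all $N\ge C$. This property is preserved by intersections of $N^C$ events.

\begin{proposition}\label{existence}
With overwhelming probability, the Gaussian SAS has exactly one causal solution with $\sup_t{\rm E}\|\mathbf x_t\|^2<\infty$. This solution is time-invariant, and
\begin{equation}\label{chaos}
\mathbf x_0=\sum_{w\in\cW}\sqrt{\lambda_w}\,\Phi_w(\mathbf z)\,\mathbf v_w\qquad\text{in }L^2.
\end{equation}
\end{proposition}

The expansion \eqref{chaos} is the series solution of \cite{GO} written in the basis of monomials, as in \cite{Quantum}.

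\paragraph{Errors and capacities.}
For $s\ge0$, the {\bfi error} in the task $H$ is
\[
\cE_s(H):=\min_{W_0,\mathbf W}\left\{{\rm E}\big[(H-W_0-\mathbf W^\top\mathbf x_0)^2\big]+s\|\mathbf W\|^2\right\}.
\]
The parameter $s$ is a ridge penalty or, equivalently, the variance of an independent noise added to each neuron when it is read. The case $s=0$ is ordinary least squares. The {\bfi capacity} of the monomial $\Phi_w$ is $\Capa_s(w):=1-\cE_s(\Phi_w)$.

\section{The capacity law}\label{sec3}

\subsection{The capacity equations}

Given $N$ and $s\ge0$, the {\bfi capacity equations} for a function $\chi:\cW\to(0,1)$ and a number $\kappa>0$ are
\begin{gather}
\frac{\chi(w)}{1-\chi(w)}=\frac{\lambda_w}{\kappa}\prod_{i=0}^{j-1}\big(1-m(k_0\cdots k_i)\big),\qquad w=k_0\cdots k_j\in\cW,\label{law}\\
m(\emptyset)=1-\frac s\kappa,\qquad\text{where}\quad m(u):=\frac1N\sum_{w\in\cW}\chi(uw).\label{norm}
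\end{gather}
The number $m(u)$ is the fraction of the $N$ neurons that is taken up by the monomials whose most recent factors spell the word $u$. Equation \eqref{law} says that a monomial competes with all those that begin in the same way.

\begin{proposition}\label{profile}
The capacity equations have a unique solution $(\chi,\kappa)$. The products in \eqref{law} are bounded below by $c$ and, uniformly in $N$, $s$, $w$, and $u$,
\begin{equation}\label{bounds}
\kappa\asymp s+\nu,\qquad \chi(w)\asymp\frac{\lambda_w}{\kappa+\lambda_w},\qquad 1-\chi(w)\asymp\frac{\kappa}{\kappa+\lambda_w},\qquad m(u)\le C\pi_u\Big(\frac\nu\kappa\Big)^\gamma .
\end{equation}
\end{proposition}

\subsection{The error in an arbitrary task}

\begin{theorem}[Capacity law for random state-affine systems]\label{main}
There are $c>0$ and $N_0$, depending only on $\lambda_0,\dots,\lambda_d$, with the following property. Let $N\ge N_0$ and $s\ge0$, let $\chi$ solve the capacity equations, and let $H$ be any target. Then, with probability at least $1-\exp(-N^c)$,
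\begin{equation}\label{mainformula}
\cE_s(H)={\rm E}\big[(H^\perp)^2\big]+(1+\theta)\sum_{w\in\cW}\big(1-\chi(w)\big)h_w^2\qquad\text{with}\quad|\theta|\le N^{-c}.
\end{equation}
\end{theorem}

The error term is relative, so the formula remains exact to leading order however small the sum is. The target may depend on $N$. It may not depend on the drawn coefficients, since a coordinate of $\mathbf x_0$ is reproduced without error when $s=0$.

\begin{corollary}\label{capcor}
For each $s\ge0$ we have, w.o.p.,
\[
\sup_{w\in\cW}|\Capa_s(w)-\chi(w)|\le N^{-c},\qquad \frac1N\sum_{w\in\cW}|\Capa_s(w)-\chi(w)|\le N^{-c}.
\]
\end{corollary}

\begin{remark}\normalfont
For a general reservoir the error is a quadratic form in $(h_w)$, and the capacities give only its diagonal. Theorem \ref{main} shows that the cross terms are negligible for a Gaussian SAS. For this family it justifies the prediction of task errors from capacities that is proposed in \cite{Hulser}.
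\end{remark}

\begin{remark}\normalfont
Without the product, \eqref{law} is the Fermi--Dirac profile $\lambda_w/(\lambda_w+\kappa)$ that describes independent Gaussian features \cite{CM}. The product is the effect of the recurrence, and it survives as $N\to\infty$. Take equal weights and $s=0$. By uniqueness, $m(u)$ depends only on $j=|u|$. Since $\cW$ has fewer than $(d+1)^j$ words of length at most $j$, we get $0\le(d+1)^{-j}-m(u)\le1/N$. For $j\le C\log N$ the product is therefore
\[
\big(1+O(j/N)\big)\prod_{i=1}^{j}\big(1-(d+1)^{-i}\big).
\]
For bilinear systems ($d=1$) it decreases from $1$ to $0.288\ldots$ as the delay grows.
\end{remark}

\section{Memory, nonlinearity, and approximation rates}\label{sec4}

In this section $s=0$. Almost sure statements refer to $N\to\infty$ and hold for any joint law of the reservoirs of different sizes.

\paragraph{The trade-off between memory and nonlinearity.}
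By \eqref{bounds}, $\chi(w)/(1-\chi(w))\asymp(N\pi_w)^{1/\gamma}$. Hence the reservoir reproduces $\Phi_w$ when the Shannon code length $\log(1/\pi_w)$ is below $\log N$ and loses it above $\log N$, with a transition window of bounded width. To measure the memory for each kind of nonlinearity, let $k^j$ be the letter $k$ repeated $j$ times and set
\[
M_k:=\sum_{j\ge0}\Capa_0(k^j1),\qquad k=0,\dots,d.
\]
When $\varphi_1$ is the standardized input, $M_0$ is the linear memory capacity of \cite{Jaeger}, with delay zero included. For $k\ge1$, $M_k$ counts how many consecutive factors $\varphi_k(z_t)$ the reservoir can multiply.

\begin{corollary}[The trade-off is the Kraft equality]\label{kraft}
With overwhelming probability,
\[
M_k=\frac{\log N}{\log(1/\pi_k)}+O(1)\quad\text{for all }k,\qquad\text{and hence}\qquad \sum_{k=0}^dN^{-1/M_k}=1+O\Big(\frac1{\log N}\Big).
\]
Moreover, let $\mathfrak h:=-\sum_k\pi_k\log\pi_k$ and $\delta>0$. Almost surely, all but $o(N)$ of the total capacity $N$ is carried by the words in which each letter $k$ occurs a number of times within $\delta\log N$ of $(\pi_k/\mathfrak h)\log N$.
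\end{corollary}

The limiting relation $\sum_kN^{-1/M_k}=1$ does not involve the weights. It is the only constraint at this order, because every positive probability vector $\pi$ and every $\gamma\in(0,1)$ are obtained from $\lambda_k=\pi_k^{1/\gamma}$. In the polynomial case, almost all the capacity sits at delay about $(\log N)/\mathfrak h$ and degree about $(\sum_kk\pi_k)(\log N)/\mathfrak h$.

\paragraph{Universality and optimal rates.}
For $\alpha>0$ define $|H|_\alpha^2:=\sup_{x>0}x^\alpha\sum_{\pi_w<1/x}h_w^2$.

\begin{corollary}\label{rates}
Let $0<\alpha<1/\gamma$. The constants below may also depend on $\alpha$.
\begin{description}
\item[(i)] For every target, $\cE_0(H)\to{\rm E}[(H^\perp)^2]$ almost surely. If the $\varphi_k$ are the first elements of an orthonormal basis of $L^2(\mu)$, this limit tends to zero as $d\to\infty$.
\item[(ii)] Let $H^\perp=0$. Then $\cE_0(H)\le C|H|_\alpha^2N^{-\alpha}$ w.o.p. Conversely, if $N^\alpha\cE_0(H)$ stays bounded with positive probability, then $|H|_\alpha<\infty$.
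\item[(iii)] Consider any deterministic or random reservoir, of any architecture, with $N$ square-integrable state variables. There is a target with $H^\perp=0$ and $|H|_\alpha\le1$ for which the mean error of its best linear readout is at least $cN^{-\alpha}$.
\end{description}
\end{corollary}

A single Gaussian ensemble is thus optimal up to a constant factor on all these classes at once.

\section{Conclusion}

We have determined, to leading order, the error that a Gaussian state-affine reservoir with a linear readout makes in every square-integrable task. The answer is deterministic and diagonal in the basis of monomials. The probability vector $\pi$ decides which monomials are reproduced, and the exponent $\gamma$ decides how sharply the others are cut off.

The result concerns the population error for independent inputs. It assumes a fixed $d$, a centered polynomial $q$, and Gaussian coefficients that are independent in an orthonormal basis. The exponent $c$ produced by the proof is small, and we have not tried to optimize it. Dependent inputs, other laws for the coefficients, and training on a finite trajectory are not treated.

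\section{Appendices}

Except in Appendices \ref{appcount} and \ref{appprofile}, $N$ is assumed to be large. For positive semidefinite operators, $M=(1+O(\delta))M'$ means $(1-C\delta)M'\le M\le(1+C\delta)M'$. Norms of matrices are operator norms.

Let $(e_w)$ be the canonical basis of $\ell^2(\cW)$, and define
\[
Xe_w:=\mathbf v_w,\qquad De_w:=\lambda_we_w,\qquad V:=XD^{1/2},\qquad \sL_ue_w:=e_{uw}.
\]
For $S\subset\cW$, the restrictions to $\ell^2(S)$ are written $X_S$ and $V_S$, and $S_u:=\{w\in\cW\mid uw\in S\}$. We call $S$ {\bfi suffix-closed} if it contains the nonempty suffixes of its elements. The sets
\[
\cW(x):=\{w\in\cW\mid\pi_w\ge1/x\}
\]
are suffix-closed and satisfy $\cW(x)_u=\cW(\pi_ux)$.

\subsection{A counting lemma}\label{appcount}

\begin{lemma}\label{count}
There are at most $Cx$ words $u$ with $\pi_u\ge1/x$, and $|\cW(x)|\ge cx$ for $x\ge C$. For $x\ge1$ and $t>0$,
\[
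\sum_{w\notin\cW(x)}\lambda_w\le Cx^{1-1/\gamma},\qquad\sum_{w\in\cW}\min\{1,\lambda_w/t\}\le Ct^{-\gamma}.
\]
\end{lemma}

\noindent\textbf{Proof.} For $x\ge1$, the words with $\pi_u\ge1/x$ are the internal nodes of a finite tree in which every internal node has $d+1$ children. If there are $n$ of them, there are $1+dn$ leaves. The values of $\pi$ at the leaves lie in $[\pi_{\min}/x,1/x)$ and add up to one, so $n\asymp x$. Appending the letter $1$ gives the lower bound for $|\cW(x)|$. The first sum is bounded by adding over the shells $\cW(2^{i+1}x)\setminus\cW(2^ix)$, since $\gamma<1$. The second bound follows with $x=t^{-\gamma}$ when $t\le1$, and from $\sum_w\lambda_w\le C$ when $t>1$. \quad$\blacksquare$

\subsection{Proof of Proposition \ref{profile}}\label{appprofile}

\paragraph{Existence and uniqueness.} Fix $\kappa>0$ and ignore for now the condition on $m(\emptyset)$. Replace each factor $1-m(u)$ in \eqref{law} by its positive part. Solving for $\chi(w)$ defines a continuous map of the compact convex set $\{0\le\chi(w)\le\lambda_w/\kappa\}\subset\ell^1(\cW)$ into itself, which has a fixed point by Schauder's theorem. At a fixed point $m(u)<1$ for all $u\neq\emptyset$, because $m(u)\ge1$ would force $\chi(uw)=0$ for all $w$. Hence the fixed point solves \eqref{law}.

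Let $(\chi,\kappa)$ and $(\chi',\kappa')$ be two such solutions. Take logarithms in \eqref{law}, subtract, multiply by $\chi(w)-\chi'(w)$, and sum. This gives
\begin{equation}\label{monotone}
\frac1N\sum_{w}(\chi-\chi')\log\frac{\chi(1-\chi')}{\chi'(1-\chi)}+\sum_{u\ne\emptyset}(m-m')\log\frac{1-m'}{1-m}=\big(m(\emptyset)-m'(\emptyset)\big)\log\frac{\kappa'}\kappa .
\end{equation}
The sums converge absolutely, since $m(u)\le C\lambda_u/\kappa$, and every term on the left is nonnegative. It follows that $\chi$ is determined by $\kappa$ and that $m(\emptyset)$ is nonincreasing in $\kappa$. By compactness and uniqueness it is also continuous in $\kappa$.

Clearly $m(\emptyset)\to0$ as $\kappa\to\infty$. For small $\kappa$ we have $m(\emptyset)>1$. Otherwise some letter $k$ would have $m(k)\le1/2$ along a sequence $\kappa\to0$, and \eqref{law} would give $\chi(kw)\to1$ for every $w$, a contradiction. Thus $\kappa(1-m(\emptyset))$ takes every value $s\ge0$. For two solutions with the same $s$, the right side of \eqref{monotone} is $s(1/\kappa'-1/\kappa)\log(\kappa'/\kappa)\le0$, so they coincide.

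\paragraph{Bounds.} Write $\kappa(s)$ and $\mathfrak m(s)$ for the values of $\kappa$ and $m(\emptyset)$. By the above, $\kappa(s)$ is increasing and $\mathfrak m(s)$ is nonincreasing. Since $1-\mathfrak m(s)=s/\kappa(s)$,
\begin{equation}\label{doubling}
1-\mathfrak m(s)\ge\min\{1,s/s'\}\,(1-\mathfrak m(s')),\qquad s,s'>0.
\end{equation}
Define recursively
\begin{equation}\label{su}
\kappa_\emptyset:=\kappa,\qquad s_{uk}:=\frac{\kappa_u}{\lambda_k},\qquad\kappa_{uk}:=\frac{s_{uk}}{1-m(uk)}.
\end{equation}
For $u\neq\emptyset$, the pair $(\chi(u\,\cdot),\kappa_u)$ solves the capacity equations with parameter $s_u$. Therefore $m(u)=\mathfrak m(s_u)$.

Some letter $k'$ has $m(k')\le1/2$, so \eqref{doubling} gives $1-m(k)\ge\lambda_{\min}/2$ for all letters $k$. The same bound then holds for all $u\ne\emptyset$, and consequently
\[
\kappa\lambda_{\max}^{-|u|}\le s_u\le\kappa(2/\lambda_{\min}^2)^{|u|}.
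\]
For each $j\geq1$ some word of length $j$ has $m(u)\le2^{-j}$, so $\mathfrak m(\kappa(2/\lambda_{\min}^2)^j)\le2^{-j}$. The lower bound for $s_u$ now gives $m(u)\le Ce^{-c|u|}$ for every $u$. The products in \eqref{law} are thus at least $c$, which proves the second and third estimates in \eqref{bounds}. The fourth follows from Lemma \ref{count}.

Finally, $N\ge\sum_w\chi(w)\ge c|\cW(\kappa^{-\gamma})|$ gives $\kappa\ge c\nu$, and \eqref{norm} gives $\kappa\ge s$. If $\kappa\ge C\nu$, the fourth estimate gives $m(\emptyset)\le1/2$, and so $\kappa\le2s$. \quad$\blacksquare$

\subsection{Estimates for the vectors $\mathbf v_w$ and proof of Proposition \ref{existence}}

Let $L=O(\log N)$ bound the lengths of the words in $\cW(N^2)$. Consider $L$ {\bfi layers} of coefficients $(A^{(j)}_k,\mathbf b^{(j)}_k)_k$, indexed by $j$ modulo $L$. In the {\bfi tied} ensemble all layers are equal. In the {\bfi untied} ensemble they are independent copies. Define
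\[
X^{(j)}e_k:=\mathbf b_k^{(j)},\qquad X^{(j)}e_{kw}:=A_k^{(j)}X^{(j+1)}e_w,\qquad X:=X^{(0)},
\]
and $A_u:=A^{(0)}_{k_0}\cdots A^{(j)}_{k_j}$ for $u=k_0\cdots k_j$. The tied ensemble is the Gaussian SAS.

\paragraph{Sequential exposure.} Let $S$ be finite and suffix-closed, let $S':=\bigcup_kS_k\subset S$, and assume $|S'|\le N$. First reveal the vectors $\mathbf b_k^{(j)}$ for the one-letter words of $S$. Then go through the words $kw\in S$ by increasing length, in all the distinct layers. When $kw$ is reached, $X^{(j+1)}e_w$ is known. Choose measurably a unit vector $y$, orthogonal to those on which $A_k^{(j)}$ has already been evaluated, such that $X^{(j+1)}e_w$ is in the span of $y$ and those vectors. Reveal $A^{(j)}_ky$.

By induction and rotation invariance, the revealed vectors are independent and Gaussian. Conditionally on them, the distinct matrices $A_k^{(j)}$ remain independent and Gaussian on the orthogonal complements of the vectors used. Moreover,
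\begin{equation}\label{factor}
X^{(j)}_S=G\Big(I\oplus\bigoplus_{k=0}^dQ_k^\top X^{(j+1)}_{S_k}\Big).
\end{equation}
Here $G$ is the Gaussian $N\times|S|$ matrix of the vectors revealed in layer $j$. The columns of $Q_k$ are the $|S_k|$ orthonormal vectors on which $A_k^{(j)}$ was evaluated, so $Q_k^\top X^{(j+1)}_{S_k}$ is square and has the same singular values as $X^{(j+1)}_{S_k}$. We do not claim that the two factors in \eqref{factor} are independent.

The $\min\{n,N\}$ singular values of a Gaussian $N\times n$ matrix lie between $|1-\sqrt{n/N}|-t$ and $1+\sqrt{n/N}+t$ with probability at least $1-2e^{-Nt^2/2}$ \cite[Theorem II.13]{DS}. We always take $t=N^{-1/4}$. The set $S'$ is again suffix-closed, so we can iterate \eqref{factor} along $S^0:=S$, $S^{i+1}:=(S^i)'$. If $|S|\le3N/4$, then $X_S^{(j)}$ is almost surely injective and, w.o.p., its singular values lie between the two numbers
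\begin{equation}\label{products}
\prod_{i:\,S^i\neq\emptyset}\Big(1\mp\big(\sqrt{|S^i|/N}+N^{-1/4}\big)\Big).
\end{equation}
The number of factors is the maximal length of a word in $S$.

Let $\Gamma$ consist of $\lfloor3N/4\rfloor$ words of $\cW$ with the largest weights. It is suffix-closed. By Lemma \ref{count}, $\lambda_w\ge c\nu$ on $\Gamma$ and $\lambda_w\le C\nu$ outside $\Gamma$.

\begin{lemma}\label{apriori}
Each of the following statements holds w.o.p. The first three hold for every layer of both ensembles, and the last two for the tied ensemble.
\begin{description}
\item[(i)] For fixed $0<\epsilon\le1/4$ and $S=\cW(N^{1-\epsilon})$, $\|X_S^\top X_S-I\|\le CN^{-\epsilon/2}$.
\item[(ii)] $X_\Gamma^\top X_\Gamma\ge c$.
\item[(iii)] For a given set $S$ of at most $N^C$ words of length at most $l$, with $2\le l\le N^{1/4}$, we have $\|X_S\|^2\le e^4(1+2l^3|S|/N)$.
\item[(iv)] $\sum_{|u|=j}\lambda_u\|A_u\|^2\le Ce^{-cj}$ for all $j$, and $VV^\top\ge c\nu$.
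\item[(v)] There is $L'=O(\log N)$ such that $\|\mathbf v_w\|\le C$ for $|w|\le L'$ and $\sum_{|w|>L'}\lambda_w\|\mathbf v_w\|^2\le\nu^2$. For a given $x\in[1,N^2]$,
\[
\|V_{\cW\setminus\cW(x)}\|^2\le Cx^{-1/\gamma}\big(1+x(\log N)^3/N\big).
\]
\end{description}
\end{lemma}

\noindent\textbf{Proof.} If $S\subset\cW(x)$ then $S^i\subset\cW(\pi_{\max}^ix)$, so $|S^i|\le C\pi_{\max}^ix$. Parts (i) and (ii) follow from \eqref{products}; in (ii) we also use $|S^i|\le3N/4$.

For (iii), split $S$ into at most $1+2l^3|S|/N$ pieces of size at most $N/l^3$. The suffix closure of a piece has at most $N/l^2$ elements. By \eqref{products}, each piece has norm at most $(1+2/l)^l\le e^2$. Add the squared norms.

The exposure argument does not depend on the number of vectors $\mathbf b_k$. We may therefore apply (iii) with the columns of an auxiliary Gaussian $N\times2N$ matrix $B$ in their place. Since $BB^\top\ge1/10$ w.o.p., we get $\|A_u\|^2\le C(l+1)^3$ for all $u$ of a fixed length $l$, with an absolute constant $C$. Choose $l$ with $C(l+1)^3(\sum_k\lambda_k)^l\le1/2$. The sums in (iv) are submultiplicative in $j$ and $\|A_k\|\le3$, which proves the first claim of (iv).

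For the second claim, apply \eqref{factor} to the set $S$ formed by the one-letter words and all the words $kw$ with $w\in\Gamma$. It has at least $1.4N$ elements and $S_k=\Gamma$. By (ii), $X_SX_S^\top\ge cGG^\top\ge c$. Since $\lambda_w\ge c\nu$ on $S$, the claim follows.

In (v), the bound for long words follows from (iv), and the bound for short words from (iii). For the last estimate apply (iii) to the short words in each shell $\cW(2^{i+1}x)\setminus\cW(2^ix)$, on which $\lambda_w<(2^ix)^{-1/\gamma}$, and sum over $i$. \quad$\blacktriangledown$

\medskip

\noindent\textbf{Proof of Proposition \ref{existence}.} By (iv), the series \eqref{chaos} converges in $L^2$. Separating the first letter of each word shows that its time shifts solve \eqref{sas}. If $\mathbf y$ is the difference of two causal solutions, then independence and orthonormality give ${\rm E}\|\mathbf y_t\|^2=\sum_{|u|=j}\lambda_u{\rm E}\|A_u\mathbf y_{t-j}\|^2$. This tends to zero by (iv). \quad$\blacksquare$

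\medskip

By \eqref{chaos}, the coefficients of $\mathbf W^\top\mathbf x_0$ form the vector $V^\top\mathbf W$. With $h=(h_w)$, minimizing $\|h-V^\top\mathbf W\|^2+s\|\mathbf W\|^2$ gives
\begin{equation}\label{resolvent}
\cE_s(H)={\rm E}\big[(H^\perp)^2\big]+\langle h,R(s)h\rangle,\qquad R(s):=s(V^\top V+s)^{-1},
\end{equation}
where $R(0)$ is the orthogonal projection onto $\ker V$.

\subsection{Two lemmas on Gaussian matrices}

Both lemmas are of a standard type; see \cite{HT} for the first and \cite{KY,CM} for the second. We prove the versions that we need. The symbol $\mathbb E$ denotes expectation over the Gaussian matrices.

\begin{lemma}\label{dyson}
Let $r,\rho\ge1$, and let
\[
\bM=\bM_0+\mathbb Y,\qquad\mathbb Y=\sum_\alpha\big(P_\alpha G_\alpha Q_\alpha+(P_\alpha G_\alpha Q_\alpha)^\top\big)
\]
be a square matrix of order at most $rN$. Here $\bM_0$ is complex and deterministic, the sum has at most $r$ terms, and $P_\alpha,Q_\alpha$ are real deterministic contractions. The $G_\alpha$ are taken, with repetitions, from a family of independent Gaussian matrices, and we write $\alpha\sim\beta$ when $G_\alpha=G_\beta$. Assume that $\|\bM^{-1}\|\le\rho$ always. Put $\cG:=\mathbb E\,\bM^{-1}$ and
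\[
\cS[M]:=\frac1N\sum_{\alpha\sim\beta}\Big(\tr(Q_\alpha MQ_\beta^\top)P_\alpha P_\beta^\top+\tr(P_\alpha^\top MP_\beta)Q_\alpha^\top Q_\beta\Big).
\]
Then $\cS$ is completely positive and
\[
\|(\bM_0-\cS[\cG])\cG-I\|\le Cr^4\rho^3N^{-1/2}.
\]
For each unit vector $f$ we have $|\langle f,(\bM^{-1}-\cG)f\rangle|\le r\rho^2N^{-1/4}$ w.o.p.
\end{lemma}

\noindent\textbf{Proof.} For unit vectors $f,g$, the function $\langle f,\bM^{-1}g\rangle$ of the Gaussian entries is $2r\rho^2$-Lipschitz. Gaussian concentration gives the last claim and bounds its standard deviation by $Cr\rho^2N^{-1/2}$. Each trace in $\cS[\bM^{-1}]$ is a combination of at most $rN$ such functions with coefficients at most one. Hence $\mathbb E\|\cS[\bM^{-1}]-\cS[\cG]\|\le Cr^4\rho^2N^{-1/2}$.

Gaussian integration by parts gives $\mathbb E[\mathbb Y\bM^{-1}]=-\mathbb E\big[\widetilde\cS[\bM^{-1}]\bM^{-1}\big]$, where $\widetilde\cS[M]:=\mathbb E[\mathbb YM\mathbb Y]$ for deterministic $M$. We have
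\[
\mathbb E[GBG^\top]=\frac{\tr B}NI,\qquad\mathbb E[G^\top BG]=\frac{\tr B}NI,\qquad\mathbb E[GBG]=\frac{B^\top}N,
\]
so $\|\widetilde\cS[M]-\cS[M]\|\le2r^2\|M\|/N$. Now take expectations in $\bM_0\bM^{-1}+\mathbb Y\bM^{-1}=I$. Finally, $\cS$ is the map $\widetilde\cS$ of the Hermitian analog of $\mathbb Y$ with complex Gaussian matrices, so it is completely positive. \quad$\blacksquare$

\begin{lemma}\label{onestep}
Let $a:=1/250$. Let $\Sigma\ge0$ be a deterministic matrix of order $n\le N^{1+a}$, let $G$ be a Gaussian $N\times n$ matrix, and let $K:=\Sigma^{1/2}G^\top G\Sigma^{1/2}$. Suppose that $\kappa>0$ and
\[
s:=\kappa\Big(1-\frac1N\tr\Sigma(\Sigma+\kappa)^{-1}\Big)\ge\kappa N^{-a}.
\]
Then for each vector $h$ we have, w.o.p.\ and with absolute constants,
\begin{align*}
\langle h,s(K+s)^{-1}h\rangle&=\big(1+O(N^{-10a})\big)\langle h,\kappa(\Sigma+\kappa)^{-1}h\rangle,\\
\tfrac1N\tr K(K+s)^{-1}&=\tfrac1N\tr\Sigma(\Sigma+\kappa)^{-1}+O(N^{-9a}).
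\end{align*}
\end{lemma}

\noindent\textbf{Proof.} The second formula follows from the first by summing over a basis. Put $\Omega:=\Sigma(\Sigma+\kappa)^{-1}$, $y:=s/\kappa=1-\tr\Omega/N$, and $Y:=G\Omega^{1/2}$. Then
\[
Z:=(\Sigma+\kappa)^{-1/2}(K+s)(\Sigma+\kappa)^{-1/2}=Y^\top Y+y(I-\Omega),
\]
and we must show that $\langle f,Z^{-1}f\rangle=(1+O(N^{-10a}))/y$ for a given unit vector $f$.

At most $N(1-y)/(1-y/2)\le N(1-y/2)$ eigenvalues of $\Omega$ exceed $1-y/2$. Write any vector as $g=g_1+g_2$, with $g_1$ in the span of the corresponding eigenvectors and $g_2$ orthogonal to it. The singular value bounds give, w.o.p., $\|Yg_1\|\ge cy\|g_1\|$ and $\|Y\|\le CN^{a/2}$. Also $\langle g,Zg\rangle\ge\|Yg\|^2+y^2\|g_2\|^2/2$. Together these imply $Z\ge cy^4N^{-a}\ge cN^{-5a}$. With $\tau:=N^{-20a}$ we obtain
\begin{equation}\label{regul}
\|Z^{-1}-(Z+\tau)^{-1}\|\le CN^{-10a}.
\end{equation}

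Let $\Delta:=y(I-\Omega)+\tau$. The matrix $(Z+\tau)^{-1}$ is the upper left block of the inverse of
\[
\bM:=\begin{pmatrix}\Delta&Y^\top\\Y&-I\end{pmatrix}.
\]
The symmetric part of ${\rm diag}(I,-I)\bM$ is at least $\tau$, so $\|\bM^{-1}\|\le1/\tau$. Apply Lemma \ref{dyson} with $r=2N^a$ and $\rho=N^{20a}$. Setting $x:=-\tr\cG_{22}/N\in(0,1]$ and $t:=\tr(\Omega\cG_{11})/N$, we get
\[
(\Delta+x\Omega)\cG_{11}=I+O(N^{-61a}),\qquad(1+t)x=1+O(N^{-61a}).
\]
Thus $\cG_{11}=(\Delta+x\Omega)^{-1}+O(N^{-41a})$ and
\[
\psi(x):=x+\tfrac1N\tr x\Omega(\Delta+x\Omega)^{-1}=1+O(N^{-40a}).
\]
Now $\psi'\ge1$ and $\psi(y)=y+(1-y)y/(y+\tau)=1+O(N^{-19a})$. Hence $|x-y|\le CN^{-19a}$ and $\cG_{11}=(1+O(N^{-18a}))/y$. The concentration statement of Lemma \ref{dyson} and \eqref{regul} finish the proof. \quad$\blacksquare$

\medskip

We also use the following published facts. Let $\cS$ be a completely positive map on a finite-dimensional $C^*$-algebra $\mathcal B$, and let $B\in\mathcal B$ have $\im B>0$. The equation
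\begin{equation}\label{mde}
-M^{-1}=B+\cS[M]
\end{equation}
has exactly one solution $M(B)\in\mathcal B$ with $\im M(B)>0$ \cite[Theorem 2.1]{HRS}. This solution is the conditional expectation of $(\xi-B)^{-1}$, where $\xi$ is a self-adjoint $\mathcal B$-valued semicircular element with covariance $\cS$ \cite{Speicher,HRS}. The resolvent identity therefore gives
\begin{equation}\label{lipschitz}
\|M(B)-M(B')\|\le\|(\im B)^{-1}\|\,\|(\im B')^{-1}\|\,\|B-B'\|.
\end{equation}

\subsection{The tied and the untied ensembles make the same errors}

Let $\epsilon\in(0,a]$ be a small constant that depends only on the weights. It is chosen at the end of this subsection. Constants $C$ that appear in exponents $C\epsilon$ do not depend on $\epsilon$. Put
\[
\eta:=\frac{\gamma\epsilon}{100},\qquad\zeta:=\frac{(1-\gamma)\eta}2,\qquad\Lambda:=\cW(N^{1-\epsilon}),\qquad F:=\cW(N^{1+\eta}),
\]
and let $R_F(s):=s(V_F^\top V_F+s)^{-1}$ on $\ell^2(F)$.

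Let $\cU$ be the tree whose internal nodes are the words with $\pi_u>N^{-\epsilon-\eta}$ and whose leaves are their remaining children $uk$. It has at most $N^{2\epsilon}$ nodes and depth at most $C\epsilon\log N$, with $C$ independent of $\epsilon$. At a leaf $u$ we have $F_u\subset\Lambda$. Consequently, if $w\in F$ is written as $w=uw'$, where $w'$ is its longest suffix in $\Lambda$, then $u\in\cU$.

\begin{proposition}\label{untie}
Let $\nu N^{-\zeta}\le s\le\nu N^\zeta$ and $h\in\ell^2(F)$. There is a deterministic number $\omega$, the same for both ensembles, such that $\langle h,R_F(s)h\rangle=(1+O(N^{-\epsilon/4}))\,\omega$ w.o.p.
\end{proposition}

\noindent\textbf{Proof. Step 1: normalization.} We have $R_F(s)=sD^{-1/2}Z^{-1}D^{-1/2}$, where
\[
Z:=X_F^\top X_F+sD^{-1}\quad\text{on }\ell^2(F).
\]
Let $F^+:=\cW(N^{1+\eta}/\pi_{\min})$. By Lemma \ref{apriori}(iii), $\|X^{(j)}_{F^+}\|\le N^\eta$ for all $j$. Split a vector as $g=g_1+g_2$, supported on $\Gamma$ and on $F\setminus\Gamma$. Then $\|g_2\|^2\le CN^\zeta\langle g,Zg\rangle$, and Lemma \ref{apriori}(ii) gives $\|g_1\|\le C(\|X_Fg\|+N^\eta\|g_2\|)$. Since also $sD^{-1}\le N^{\zeta+\eta/\gamma}$ on $F$, we have w.o.p.
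\begin{equation}\label{Zbounds}
N^{-0.03\epsilon}\le Z\le N^{0.03\epsilon}.
\end{equation}
It is therefore enough to show that, for a unit vector $f$, the number $\langle f,Z^{-1}f\rangle$ is within $O(N^{-\epsilon/3})$ of a deterministic number common to both ensembles.

\medskip

\noindent\textbf{Step 2: replacing the action on $\Lambda$ by exact shifts.} Let $J$ map the basis of $\ell^2(\Lambda)$ to the first $|\Lambda|$ coordinate vectors of $\R^N$. Carry out the sequential exposure of $\Lambda$. The sets $\Lambda_0,\dots,\Lambda_d$ are totally ordered by inclusion, so they cut $\Lambda$ into at most $d+2$ blocks. Block Gram--Schmidt orthogonalization gives
\[
X^{(j)}_\Lambda=O_jJT_j.
\]
Here $O_j$ is orthogonal, and $T_j$ is block triangular with positive definite diagonal blocks and preserves each $\ell^2(\Lambda_k)$. Both are functions of $X_\Lambda^{(j)}$. Lemma \ref{apriori}(i) and induction over the blocks give $\|T_j-I\|\le CN^{-\epsilon/2}$.

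Replace $A_k^{(j)}$ by $O_j^\top A_k^{(j)}O_{j+1}$ and $\mathbf b^{(j)}_k$ by $O_j^\top\mathbf b^{(j)}_k$. This does not change $Z$, and now
\[
X^{(j)}_\Lambda=JT_j,\qquad A_k^{(j)}J=JT_j\sL_kT_{j+1}^{-1}\quad\text{on }\ell^2(\Lambda_k).
\]
Let $\Pi_k$ be the coordinate projection onto $(J\ell^2(\Lambda_k))^\perp$. By the exposure argument, $A_k^{(j)}\Pi_k=G_k^{(j)}\Pi_k$ for Gaussian matrices $G^{(j)}_k$ that are tied or untied as the original ones were. Let $U_k$ send $Je_w$ to $Je_{kw}$ for $w\in\Lambda_k$, and all other coordinate vectors to zero. Define
\[
\bar A^{(j)}_k:=U_k+G_k^{(j)}\Pi_k,\qquad\bar{\mathbf b}_k^{(j)}:=Je_k,
\]
and build $\bar A_u$, $\bar X^{(j)}$, and $\bar Z$ from these coefficients. Then $\bar X^{(j)}_\Lambda=J$. The difference $A^{(j)}_k-\bar A_k^{(j)}$ has norm at most $CN^{-\epsilon/2}$, and its range lies in that of $J$. It is this last property that prevents the error from being amplified.

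For $u\in\cU$ with $|u|=j$, define $\Theta_u:\ell^2(F_u)\to\ell^2(\Lambda)$ by
\[
\Theta_ue_w:=\begin{cases}J^\top(A_k^{(j)}-\bar A_k^{(j)})\bar X^{(j+1)}e_{w'}&\text{if }w=kw'\notin\Lambda,\\(T_j-I)e_w&\text{if $w$ is the longest suffix of $uw$ in }\Lambda,\\0&\text{otherwise.}\end{cases}
\]
Its norm is at most $CN^{-\epsilon/2}(1+b)$, where $b:=\max_j\|\bar X_F^{(j)}\|$. Telescope each product, keeping the original matrices on the left. Since $A_uJ=X\sL_uT_{|u|}^{-1}$, and since $uw\in F^+$ for $u\in\cU$ and $w\in\Lambda$, we obtain
\[
X_F-\bar X_F=\sum_{u\in\cU}A_uJ\Theta_u\sL_u^\top=X_{F^+}\sum_{u\in\cU}\sL_uT_{|u|}^{-1}\Theta_u\sL_u^\top .
\]
The terms of the last sum with a given $|u|$ form a block diagonal operator. Hence
\[
\|X_F-\bar X_F\|\le CLN^{\eta-\epsilon/2}(1+b).
\]
The same bound holds in every layer, by cyclic symmetry. It follows first that $b\le2N^\eta$ and then that $\|Z-\bar Z\|\le N^{4\eta-\epsilon/2}$. By \eqref{Zbounds}, w.o.p.,
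\begin{equation}\label{ideal}
\|\bar Z^{-1}\|\le2N^{0.03\epsilon},\qquad\|Z^{-1}-\bar Z^{-1}\|\le N^{-\epsilon/3}.
\end{equation}

\noindent\textbf{Step 3: linearization.} On $\mathcal H:=\ell^2(\cU)\otimes\R^N$ consider the nilpotent operator
\[
\bA:=\sum_{uk\in\cU}e_ue_{uk}^\top\otimes\bar A_k^{(|u|)}.
\]
Let $\iota y:=e_\emptyset\otimes y$. Define the isometry $\Xi:\ell^2(F)\to\mathcal H$ by $\Xi e_{uw'}:=e_u\otimes Je_{w'}$, where $w'$ is the longest suffix in $\Lambda$. Then $\bar X_F=\iota^\top(I-\bA)^{-1}\Xi$. Therefore $\bar Z$ is the Schur complement of the lower right $2\times2$ block of the symmetric matrix
\[
\bM:=\begin{pmatrix}sD^{-1}&0&\Xi^\top\\0&\iota\iota^\top&\bA^\top-I\\\Xi&\bA-I&0\end{pmatrix}\quad\text{on }\ell^2(F)\oplus\mathcal H\oplus\mathcal H,
\]
and $\bar Z^{-1}$ is the upper left block of $\bM^{-1}$. We have $\|\bA\|\le4(d+1)$ w.o.p., so the bound on the depth of $\cU$ gives $\|(I-\bA)^{-1}\|\le N^{C\epsilon}$. Block inversion and \eqref{ideal} give $\|\bM^{-1}\|\le N^{C_1\epsilon}$ for some such constant $C_1$. With $\tau:=N^{-(2C_1+1)\epsilon}$ we conclude that, w.o.p.,
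\begin{equation}\label{shift}
\|\bM^{-1}-(\bM-i\tau)^{-1}\|\le N^{-\epsilon}.
\end{equation}

Apply Lemma \ref{dyson} to $\bM-i\tau$, with $r=N^{3\epsilon}$ and $\rho=1/\tau$. The index $\alpha$ runs over the words $uk\in\cU$ and $G_\alpha=G_k^{(|u|)}$. The map $P_\alpha$ includes $\R^N$ as block $u$ of the third summand. The map $Q_\alpha$ extracts block $uk$ of the second summand and applies $\Pi_k$. Let $B:=i\tau-\mathbb E\bM$, which is the same in both ensembles, and let $\cG:=\mathbb E(\bM-i\tau)^{-1}$. The lemma says that
\[
-(B+\cS[\cG])\cG=I+O(N^{C\epsilon-1/2}).
\]
For small $\epsilon$ this implies $\|\cG^{-1}\|\le2\|B+\cS[\cG]\|\le N^{C\epsilon}$. Hence $-\cG^{-1}=B'+\cS[\cG]$ with $\|B'-B\|\le N^{C\epsilon-1/2}\le\tau/2$. Since $\im\cG>0$, uniqueness in \eqref{mde} gives $\cG=M(B')$. By \eqref{lipschitz},
\begin{equation}\label{close}
\|\cG-M(B)\|\le N^{C\epsilon-1/2}.
\end{equation}

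\noindent\textbf{Step 4: the solution $M(B)$ is the same for both ensembles.} Give the degree $|w|$ to $e_w\in\ell^2(F)$ and to $Je_w\in\R^N$, and the degree $0$ to the other coordinate vectors of $\R^N$. In both copies of $\mathcal H$ put $\deg(e_u\otimes y):=|u|+\deg y$. Let $\mathcal B$ be the $C^*$-algebra of matrices that preserve the degree. The operators $\Xi$ and $e_ue_{uk}^\top\otimes U_k$ preserve it, so $B\in\mathcal B$.

Let $\alpha=uk$ and $\beta=u'k'$. In the tied ensemble $\alpha\sim\beta$ means $k=k'$. In the untied one it means $k=k'$ and $|u|=|u'|$. If $M\in\mathcal B$ and $|u|\ne|u'|$, the matrices $Q_\alpha MQ_\beta^\top$ and $P_\alpha^\top MP_\beta$ have zero diagonal. If $|u|=|u'|$, then $P_\alpha P_\beta^\top$ and $Q_\alpha^\top Q_\beta$ belong to $\mathcal B$. So the two maps $\cS$ agree on $\mathcal B$ and map it into itself. The solution of \eqref{mde} in $\mathcal B$ thus solves the equations of both ensembles, and by uniqueness it equals $M(B)$ for both.

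Choose $\epsilon$ so small that all the exponents $C\epsilon$ above, and that of $r\rho^2$, are less than $1/8$. Then \eqref{ideal}, \eqref{shift}, \eqref{close}, and the concentration statement of Lemma \ref{dyson} give $\langle f,Z^{-1}f\rangle={\rm Re}\langle f,M(B)f\rangle+O(N^{-\epsilon/3})$ w.o.p., as required. \quad$\blacksquare$

\subsection{The error of the untied ensemble}

\begin{proposition}\label{untied}
Let $0\le s\le\nu N^\zeta$, let $(\chi,\kappa)$ solve the capacity equations for $s$, and put $s':=\max\{s,\nu N^{-\zeta}\}$. For each $h\in\ell^2(F)$, the untied ensemble satisfies w.o.p.
\[
\langle h,R_F(s')h\rangle=\big(1+O(N^{-\zeta})\big)\sum_{w\in F}(1-\chi(w))h_w^2 .
\]
\end{proposition}

\noindent\textbf{Proof.} For $u\in\cU$ let $K_u$ be the Gram matrix of the columns of $X^{(|u|)}_{F_u}D^{1/2}$, and let $R_u(t):=t(K_u+t)^{-1}$. Recall the numbers $s_u,\kappa_u$ from \eqref{su}. For $u\ne\emptyset$ we control the two discrepancies
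\[
\beta_u:=\Big|\frac1N\tr\big(I-R_u(s_u)\big)-m(u)\Big|,\qquad\delta_u:=\Big|\log\frac{\langle\sL_u^\top h,R_u(s_u)\sL_u^\top h\rangle}{\sum_{w\in F_u}(1-\chi(uw))h_{uw}^2}\Big|,
\]
with $\delta_u:=0$ if $\sL_u^\top h=0$. We proceed from the leaves to the root.

\medskip

\noindent\textbf{Leaves.} Here $F_u\subset\Lambda$, so $K_u=(1+O(N^{-\epsilon/2}))D$ by Lemma \ref{apriori}(i). By \eqref{bounds}, $m(uu')\le CN^{-\epsilon}\pi_{u'}$ for every word $u'$. Hence $\chi(uw)/(1-\chi(uw))=(1+O(N^{-\epsilon}))\lambda_w/s_u$. This gives
\[
\delta_u\le CN^{-\epsilon/2},\qquad\beta_u\le CN^{-\epsilon/2}m(u)+\frac1N\sum_{w\notin F_u}\chi(uw).
\]
No leaf is a prefix of another one, so Lemma \ref{count} yields
\begin{equation}\label{leaves}
\sum_{u\text{ leaf}}\beta_u\le CN^{-\epsilon/2}+\frac1{N\kappa}\sum_{w\notin F}\lambda_w\le CN^{-2\zeta}.
\end{equation}

\noindent\textbf{Internal nodes.} The matrices $K_{uk}$ depend only on the layers $|u|+1,\dots,L-1$. Conditionally on these layers, the rows of $X^{(|u|)}_{F_u}D^{1/2}$ are independent with law $\mathcal N(0,\Sigma_u/N)$, where
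\[
\Sigma_u:={\rm diag}(\lambda_1,\dots,\lambda_d)\oplus\bigoplus_{k=0}^d\lambda_kK_{uk}.
\]
So $K_u$ has the conditional law considered in Lemma \ref{onestep}. For $k\ge1$ we have $\chi(uk)=\lambda_k/(\lambda_k+\kappa_u)$. By \eqref{su},
\begin{equation}\label{split}
\kappa_u(\Sigma_u+\kappa_u)^{-1}={\rm diag}\big(1-\chi(uk)\big)_{k=1}^d\oplus\bigoplus_{k=0}^dR_{uk}(s_{uk}).
\end{equation}
In particular $\hat m_u:=\tr\Sigma_u(\Sigma_u+\kappa_u)^{-1}/N$ satisfies $|\hat m_u-m(u)|\le\hat\beta_u:=\sum_k\beta_{uk}$.

Let $u\ne\emptyset$ and suppose that $\hat\beta_u\le1/L$. Since $1-m(u)\ge c$, Lemma \ref{onestep} applies with $\kappa_u$ and with the parameter $\kappa_u(1-\hat m_u)=(1+O(\hat\beta_u))s_u$. Changing this parameter to $s_u$ multiplies both $R_u$ and $I-R_u$ by $1+O(\hat\beta_u)$. Hence, w.o.p.,
\[
\beta_u\le\big(1+Cm(u)+C/L\big)\hat\beta_u+CN^{-9a},\qquad\delta_u\le\max_k\delta_{uk}+C\hat\beta_u+CN^{-10a}.
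\]
By \eqref{bounds}, the product of the factors $1+Cm(u)+C/L$ along any branch is bounded. Induction from \eqref{leaves} therefore gives
\[
\hat\beta_u\le C\big(N^{-2\zeta}+|\cU|N^{-9a}\big)\le CN^{-2\zeta}
\]
at every internal node, the root included. This also maintains the hypothesis $\hat\beta_u\le1/L$ during the induction. It follows that $\delta_k\le CLN^{-2\zeta}\le N^{-\zeta}$ for every letter $k$.

\medskip

\noindent\textbf{The root.} Here $1-m(\emptyset)$ may vanish, so we adjust $\kappa$ instead of $s$. The function
\[
\psi(t):=t\Big(1-\frac1N\tr\Sigma_\emptyset(\Sigma_\emptyset+t)^{-1}\Big)
\]
is convex, tends to infinity, and satisfies $\psi(\kappa)=s+O(\kappa N^{-2\zeta})$. Since $\Gamma\subset F_k$ for every $k$, Lemma \ref{apriori}(ii) shows that at least $1.4N$ eigenvalues of $\Sigma_\emptyset$ exceed $c\nu$. Thus $\psi(t_0)\le-t_0/3$ at some $t_0\asymp\nu$ with $t_0\le\kappa/2$. As $\kappa\asymp s+\nu$, the slope of $\psi$ between $t_0$ and $\kappa$ is at least $c$. By convexity, so is the slope between $\kappa$ and any other point larger than $t_0$.

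The point $\kappa'>t_0$ with $\psi(\kappa')=s'$ therefore satisfies $\kappa'=(1+O(N^{-\zeta}))\kappa$, and $s'/\kappa'\ge cN^{-\zeta}\ge N^{-a}$. Apply Lemma \ref{onestep} conditionally with $\kappa'$. It gives
\[
\langle h,R_F(s')h\rangle=\big(1+O(N^{-\zeta})\big)\langle h,\kappa(\Sigma_\emptyset+\kappa)^{-1}h\rangle.
\]
The statement follows from \eqref{split} and the bound for $\delta_k$. \quad$\blacksquare$

\subsection{Proof of Theorem \ref{main}}

By \eqref{resolvent} we must show that, w.o.p.\ in the tied ensemble,
\begin{equation}\label{goal}
\langle h,R(s)h\rangle=\big(1+O(N^{-c})\big)\sum_w(1-\chi(w))h_w^2 .
\end{equation}
If $V$ is changed by an operator of norm at most $\delta\sqrt s$, with $\delta\le1/2$, then the norm $g\mapsto(\|Vg\|^2+s\|g\|^2)^{1/2}$ is multiplied by $1+O(\delta)$, and hence so is $R(s)$. We use this to discard words.

\medskip

\noindent\textbf{The case $s>\nu N^\zeta$.} Let $S:=\cW(N^{1-\gamma\zeta/2})$. By Lemma \ref{apriori}(v), $\|V_{\cW\setminus S}\|^2\le CN^{-\zeta/2}s$. Also $\lambda_w\le N^{-\zeta/2}s$ outside $S$. Together with Lemma \ref{apriori}(i), this gives $R(s)=(1+O(N^{-c}))\,s(D+s)^{-1}$. By \eqref{bounds}, $m(u)\le C\pi_uN^{-\gamma\zeta}$ for all $u$, so $1-\chi(w)=(1+O(N^{-\gamma\zeta}))\,s/(\lambda_w+s)$. This proves \eqref{goal}.

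\medskip

\noindent\textbf{The case $s\le\nu N^\zeta$.} Let $s':=\max\{s,\nu N^{-\zeta}\}$. Lemma \ref{apriori}(v) gives $\|V_{\cW\setminus F}\|^2\le C(\log N)^3N^{-\zeta}s'$, so
\[
R(s')=\big(1+O(N^{-\zeta/3})\big)\big(R_F(s')\oplus I\big).
\]
Outside $F$ we have $\chi(w)\le CN^{-\eta/\gamma}$. Proposition \ref{untied} identifies the number $\omega$ of Proposition \ref{untie}, so the formula in Proposition \ref{untied} also holds in the tied ensemble. This proves \eqref{goal} with $R(s')$ in place of $R(s)$, and we are done if $s=s'$.

Suppose that $s<s'=\nu N^{-\zeta}$. Both $R(s)$ and $R(s')$ are the identity on $\ker V$. By Lemma \ref{apriori}(iv), the nonzero eigenvalues of $V^\top V$ are at least $c\nu$. Hence
\[
0\le R(s')-R(s)\le CN^{-\zeta}R(\nu).
\]
We have already proved \eqref{goal} for the parameter $\nu$. With \eqref{bounds} it gives
\[
\langle h,R(\nu)h\rangle\le C\sum_w\frac{\nu\,h_w^2}{\nu+\lambda_w}\le C\sum_w(1-\chi(w))h_w^2 ,
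\]
and \eqref{goal} follows. \quad$\blacksquare$

\subsection{Proofs of Corollaries \ref{capcor}, \ref{kraft}, and \ref{rates}}

\noindent\textbf{Corollary \ref{capcor}.} Let $c_0\le1$ be the exponent in Theorem \ref{main}, and let $x:=N^{1+c_0/2}$. Applying the theorem to each $\Phi_w$ with $w\in\cW(x)$ gives $|\Capa_s(w)-\chi(w)|\le N^{-c_0}$ on a set of at most $Cx$ words. For the other words use $\chi(w)\le C\lambda_w/\nu$ and, by Lemma \ref{apriori}(iv),
\begin{equation}\label{captail}
\Capa_s(w)=\lambda_w\mathbf v_w^\top(VV^\top+s)^{-1}\mathbf v_w\le C\lambda_w\|\mathbf v_w\|^2/\nu .
\end{equation}
By Lemmas \ref{count} and \ref{apriori}(v), these terms are $O(N^{-c})$ and their sum is $O(N^{1-c})$. \quad$\blacksquare$

\medskip

\noindent\textbf{Corollary \ref{kraft}.} By \eqref{bounds}, $\chi(k^j1)\le C(N\pi_k^j)^{1/\gamma}$ and $1-\chi(k^j1)\le C(N\pi_k^j)^{-1/\gamma}$. Summing the two geometric series gives $\sum_j\chi(k^j1)=\log N/\log(1/\pi_k)+O(1)$. To pass to $M_k$, use Corollary \ref{capcor} for $j<L'$, and \eqref{captail} with Lemma \ref{apriori}(v) for $j\ge L'$. The Kraft equality follows from $\sum_k\pi_k=1$.

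Let $S$ be the set of words that violate the condition on the letter counts. By Corollary \ref{capcor} it suffices to prove $\sum_{w\in S}\chi(w)=o(N)$. Put $g(x):=\min\{x^{-1},x^{1/\gamma-1}\}$, and let $u_j$ be the word formed by the first $j$ terms of an independent sequence of letters with law $\pi$. By \eqref{bounds}, $\chi(w)\le CN\pi_wg(N\pi_w)$. So $N^{-1}\sum_{w\in S}\chi(w)$ is at most $C$ times the mean of
\[
\sum_j\mathbf 1\{u_j\in S\}\,g(N\pi_{u_j}).
\]
Since $\pi_{u_j}$ decreases geometrically, this sum is bounded by a constant, and the terms with $|\log(N\pi_{u_j})|>\sqrt{\log N}$ contribute $o(1)$ uniformly. By the strong law of large numbers, the remaining words $u_j$ lie outside $S$ for all large $N$. Dominated convergence concludes the proof. \quad$\blacksquare$

\medskip

\noindent\textbf{Corollary \ref{rates}.} By Theorem \ref{main} and \eqref{bounds},
\[
\cE_0(H)-{\rm E}\big[(H^\perp)^2\big]\asymp\sum_w\frac{h_w^2}{1+(N\pi_w)^{1/\gamma}}
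\]
w.o.p. By the Borel--Cantelli lemma, this holds almost surely for all large $N$. Part (i) follows by dominated convergence and from the completeness of the product basis.

For (ii), the right side is at least $\frac12\sum_{\pi_w<1/N}h_w^2$, which gives the converse statement. It is at most
\[
\sum_{\pi_w<1/N}h_w^2+\sum_{i\ge0}2^{-i/\gamma}\sum_{\pi_w<2^{i+1}/N}h_w^2\le C|H|_\alpha^2N^{-\alpha},
\]
because $\alpha<1/\gamma$.

For (iii), the capacities of any reservoir with $N$ state variables add up to at most $N$ by Bessel's inequality, as observed in \cite{Dambre}. The set $\cW(CN)$ contains $2N$ words, so one of them, say $w$, has mean capacity at most $1/2$. The target $H:=\pi_w^{\alpha/2}\Phi_w$ has $|H|_\alpha\le1$ and mean error at least $(CN)^{-\alpha}/2$. \quad$\blacksquare$

\end{document}
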